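# An upper bound theorem for increasing and radiant functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lower estimates of an increasing and radiant (IR) function on $\mathbb R^n$ that are determined by $N$ of its values, with $n$ fixed. We count the strict local minimizers, with finite value, of the lower semi-continuous hull of such an estimate minus a linear function. For the coordinatewise order, we first find the exact worst-case order of this number on each open orthant. We then show that on the whole space it is $\Theta(N^{\lfloor (2n+1)/3\rfloor})$. Finally, for $n\ge3$ we prove the bound $O(N^{n-1})$ for every pointed polyhedral ordering cone with non-empty interior, and we construct a cone for which it is attained.

*Mathematics Subject Classification.* Primary 26B25; Secondary 26A48, 52C45, 90C26.

*Keywords.* Monotonic analysis, increasing and radiant function, abstract convexity, cutting angle method, upper bound theorem.

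## 1. Introduction

An abstract convex function is a supremum of elementary functions (see [12]). The main computational use of this fact is the cutting angle method [1, 3]. It replaces the objective function by the maximum of $N$ elementary minorants, the so-called saw-tooth cover, and minimizes the cover by listing its local minima (see [5]). The number of these minima therefore measures the size of the auxiliary problem.

This number is known for increasing and positively homogeneous (IPH) functions on the positive orthant of $\mathbb R^n$. A level set of the cover is then a union of $N$ translates of the orthant. The largest possible number of corners of such a union has order $N^{\lfloor n/2\rfloor}$, as in the upper bound theorem for polytopes (see [4, 6]).

Elementary functions for the class of increasing and radiant (IR) functions were introduced by Mohebi [10] in the non-positive case, and by Mohebi and Mirzadeh [11] in the non-negative and extended real valued cases. They are defined on the whole space, and their hypographs are not simplicial cones. As far as we know, their local minima have not been counted. The general theorem of Edelsbrunner [7] on envelopes of simplices gives $O(N^n\alpha(N))$ faces, where $\alpha$ is the inverse Ackermann function.

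In this paper we find the exact order. Let $n$ be fixed, let $h$ be a maximum of $N$ elementary IR functions on $\mathbb R^n$, and let $\underline h$ be its lower semi-continuous hull. We count the strict local minimizers of $\underline h-\langle c,\cdot\rangle$ at which $\underline h$ is finite.

For the coordinatewise order, their largest number is
$$\Theta\big(N^{\lfloor (2n+1)/3\rfloor}\big).$$
The upper bound holds for all $c$ together, and also for minimization over any fixed convex polyhedron. The lower bound holds with a single $c$, already for the non-negative elementary functions of [11]. The exponent $2n/3$ comes from points with coordinates of both signs. If only minimizers in the open positive orthant with positive value are counted, the order is $N^{\lfloor n/2\rfloor+1}$ for $n\ge 3$.

For $n\ge3$ and an arbitrary pointed polyhedral ordering cone with non-empty interior, each $c$ gives $O(N^{n-1})$ minimizers, and a suitable cone attains this order. We do not determine the exponent of every individual cone.

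The upper bounds are proved by sliding a vertex along edges until it touches fewer hypographs. Charging arguments of this type go back to Boissonnat, Sharir, Tagansky and Yvinec [6] and to Tagansky [13]. We choose the edges by the parametric rule of Gass and Saaty [8]. This works as long as the hypographs have a common recession direction along which we can move, and it loses only a constant factor. The lower bounds use nested grids of pits; a related construction in dimension three appears in [2].

The paper is arranged in the following way. Section 2 contains notation and a perturbation lemma. In Section 3, we bound the number of vertices of a union of translates of a polyhedral cone from above and below. IR functions on an orthant are treated in Section 4, and on the whole space in Section 5. Finally, Section 6 deals with arbitrary polyhedral ordering cones.

## 2. Preliminaries

Let $S\subset\mathbb R^n$ be a pointed polyhedral cone with non-empty interior. We write $x\le y$ if $y-x\in S$. Constants in $O(\cdot)$ may depend on the dimension and on the fixed cones and feasible sets, but never on $N$ or on the data.

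**Definition 2.1.** A function $f:\mathbb R^n\to[-\infty,+\infty]$ is called IR if it is increasing and $f(\lambda x)\ge\lambda f(x)$ for all $x$ and all $\lambda\ge1$.

For $(y,a)\in\mathbb R^n\times\mathbb R$, define the elementary function
$$e_{(y,a)}(x):=\sup\{\lambda a:\ \lambda\ge1,\ \lambda y\le x\},\qquad \sup\emptyset=-\infty .$$
It is immediate that $e_{(y,a)}$ is the least IR function whose value at $y$ is at least $a$. Hence
$$h:=\max_{1\le\nu\le N}e_{(y_\nu,a_\nu)}\tag{1}$$
is the best lower estimate of an IR function $f$ that follows from the data $f(y_\nu)=a_\nu$. We call $h$ a *cover of size* $N$.

**Remark 2.1.** The elementary functions of [10, 11] are
$$u_{(y,\beta)}=e_{(-\beta y,\beta)}\quad(\beta<0),\qquad k_{(y,\alpha)}=\max\{e_{(\alpha y,\alpha)},0\}\quad(\alpha>0).$$
Also $e_{(-s,0)}\equiv0$ for $s\in\operatorname{int}S$. So a maximum of $N$ of these functions is a cover of size at most $N+1$.

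**Definition 2.2.** Let $D\subset\mathbb R^n$ and $c\in\mathbb R^n$. A point $x\in D$ is called a *$c$-minimum* of $h$ on $D$ if $\underline h(x)$ is finite and $x$ is a strict local minimizer of $\underline h-\langle c,\cdot\rangle$ on $D$. If $D$ is not mentioned, then $D=\mathbb R^n$.

A strict local maximizer of a linear functional $\varphi$ on a set will be called a *peak* of $\varphi$ on that set.

Put $K_S:=S\times(-\infty,0]$. The hypograph of $e_{(y,a)}$ is the polyhedron
$$H(y,a)=\{\lambda (y,a):\lambda\ge1\}+K_S .\tag{2}$$
Its interior is obtained by taking $\lambda>1$ and $\operatorname{int}K_S$ in (2).

**Proposition 2.1.** *Let $h$ be given by (1). Put $\Phi:=\mathbb R^{n+1}\setminus\bigcup_\nu\operatorname{int}H(y_\nu,a_\nu)$ and $\varphi_c(x,b):=\langle c,x\rangle-b$.*

*(i) If $x$ is a $c$-minimum on $D$, then $(x,\underline h(x))$ is a peak of $\varphi_c$ on $\Phi\cap(D\times\mathbb R)$.*

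*(ii) If $(x,b)$ is a peak of $\varphi$ on $\Phi$, then $\varphi$ is a positive multiple of some $\varphi_c$, $b=\underline h(x)$, and $x$ is a $c$-minimum.*

*Proof.* Let $w$ be interior to the union of the hypographs. For a small $g\in\operatorname{int}K_S$, the point $w-g$ lies in one of them, and then $w$ is interior to that one. So $\Phi$ is the complement of the interior of the hypograph of $h$, that is, the epigraph of $\underline h$. This gives (i).

In (ii), $\Phi$ contains the vertical ray above $(x,b)$. Hence $\varphi(0,1)<0$ and $b=\underline h(x)$. If $\underline h(x')-\langle c,x'\rangle\le b-\langle c,x\rangle$, then $(x',b+\langle c,x'-x\rangle)$ belongs to $\Phi$ and has the same value of $\varphi_c$ as $(x,b)$. For $x'\neq x$ close to $x$, this is impossible. □

More generally, let $P_1,\dots,P_N\subset\mathbb R^d$ be convex polyhedra with non-empty interiors, and let
$$\Phi:=\mathbb R^d\setminus\bigcup_\nu\operatorname{int}P_\nu .$$
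Each facet corresponds to an inequality $\ell\ge\text{const}$. We call the linear functional $\ell$ its *normal*.

**Definition 2.3.** Let $x\in\Phi$. The *pattern* of $x$ is the set of all facets of all $P_\nu$ that contain $x$. Each $P_\nu$ containing $x$, together with its smallest face containing $x$, is a *contact* of $x$. Let $L_\nu(x)$ be the span of the normals of the facets of $P_\nu$ through $x$.

i) The contact is *flat* if $\dim L_\nu(x)=1$, and *sharp* otherwise.

ii) The point $x$ is a *vertex* if the spaces $L_\nu(x)$ span the dual space. It is a *simple* vertex if, in addition, it has exactly $d$ contacts, all of them flat.

iii) The polyhedra are in *general position* if the sum of the spaces $L_\nu(x)$ is direct for every $x\in\Phi$.

Generic translates of the $P_\nu$ are in general position. Indeed, if faces with linearly dependent normal spaces have a common point, then the translation vectors satisfy one of finitely many non-trivial affine equations.

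A vertex is determined by its contacts. So, if the numbers of facets are bounded, there are $O(N^s)$ vertices with at most $s$ contacts.

**Lemma 2.1.** *Let $F$ be an affine subspace, let $x$ be a peak of $\varphi$ on $\Phi\cap F$, and let $B$ be a sufficiently small closed ball centred at $x$. Change $\varphi$ and the coefficients of the inequalities of the $P_\nu$ sufficiently little, in such a way that the new polyhedra satisfy $P'_\nu\cap B\subset P_\nu$. Then the new functional $\varphi'$ has a local maximizer $x'\in\operatorname{int}B$ on $\Phi'\cap F$. If $\varphi'$ is generic, then $x'$ is the only point of $F$ lying on the hyperplanes of all facets in its pattern.*

*Proof.* We have $x\in\Phi'$, and $\varphi<\varphi(x)$ on the compact set $\Phi\cap F\cap\partial B$. As the change tends to zero, limits of points of $\Phi'$ belong to $\Phi$. Hence $\varphi'<\varphi'(x)$ on $\Phi'\cap F\cap\partial B$ for small changes, and the maximum of $\varphi'$ on $\Phi'\cap F\cap B$ is attained at some $x'\in\operatorname{int}B$.

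Let $E$ be the space of directions of $F$ annihilated by the normals in the pattern of $x'$. Near $x'$ we have $x'+E\subset\Phi'$, so $\varphi'$ vanishes on $E$. Only finitely many spaces $E$ can occur. Therefore $E=\{0\}$ for generic $\varphi'$. □

## 3. Vertices of unions of polyhedral cones

Assume that $P_1,\dots,P_N$ are in general position. Let $x$ be a vertex with $s$ contacts. Let $E$ be the common kernel of the normals of its sharp contacts ($E=\mathbb R^d$ if there are none). The normals of the flat contacts restrict to a basis of $E^*$.

Choose one of these normals, $\ell$. Let $v\in E$ satisfy $\ell(v)=-1$ and be annihilated by the other flat normals. Moving from $x$ in the direction $v$, we stay in $\Phi$, lose the chosen contact and keep all the others. We stop when the pattern next changes, and call the resulting directed segment an *edge*.

The $s-1$ contacts along the edge span a space of dimension $d-1$, and they persist at its end. By general position there are only three possibilities.

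(a) The edge ends at a vertex with one new flat contact, the other contacts being unchanged. The new normal $\ell'$ satisfies $\ell'(v)>0$.

(b) The edge ends at a vertex with $s-1$ contacts, because one of the faces in contact becomes smaller.

(c) The edge is unbounded.

Edges of types (b) and (c) will be called *terminal*.

**Lemma 3.1.** *Fix a set of sharp contacts, and let $V$ be the set of vertices having exactly these sharp contacts. Assume that the corresponding space $E$ contains a vector $g\ne0$ that is a recession direction of every $P_\nu$. Let $\varphi\in E^*$. Then the number of $x\in V$ such that $\varphi$ is a combination of the flat normals of $x$ on $E$ with strictly positive coefficients is at most the number of terminal edges starting in $V$.*

*Proof.* For $x\in V$, let $C_x\subset E^*$ be the open simplicial cone spanned by the flat normals. Choose $\psi\in E^*$ with $\psi(g)<0$. Every normal is non-negative at $g$, so $\psi$ lies in the closure of no $C_x$.

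Put $\varphi_t:=(1-t)\varphi+t\psi$. A small change of $\varphi$ does not decrease the number to be estimated. We may therefore assume that $\varphi$ and $\psi$ lie in no hyperplane spanned by restricted normals, and that $\varphi_t$, $0\le t\le1$, avoids all subspaces of codimension two spanned by them.

For each $x$, the set $\{t\in[0,1]:\varphi_t\in C_x\}$ is an interval. Suppose that it is non-empty, and let $t^*<1$ be its right end. At $t^*$, exactly one coefficient of $\varphi_t$ in the basis of flat normals vanishes. Follow the edge that releases this normal, and let $v$ be its direction. Then $\varphi_t(v)$ changes from negative to positive at $t^*$.

Suppose that the edge is of type (a), with end $x'\in V$. In the basis of flat normals of $x'$, the coefficient of the new normal $\ell'$ is $\varphi_t(v)/\ell'(v)$. The other coefficients are positive at $t^*$. So the interval of $x'$ is non-empty and has $t^*>0$ as its left end. Moreover, $x$ can be recovered from $x'$, by releasing the normal whose coefficient vanishes at this left end.

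Start from any $x$ with $\varphi\in C_x$ and repeat this step. The values $t^*$ increase, so the path ends with a terminal edge. A vertex has at most one predecessor, and a starting vertex has none. Hence different starting vertices give disjoint paths, and so different terminal edges. □

For the rest of this section, $K\subset\mathbb R^d$ ($d\ge2$) is a pointed polyhedral cone with non-empty interior. Define
$$\kappa(K):=\min\Big\{\sum_t(\operatorname{codim}G_t-1)\ :\ G_t\text{ faces of }K,\ \operatorname{codim}G_t\ge2,\ \bigcap_tG_t=\{0\}\Big\}.$$
Taking the single face $\{0\}$ shows that $\kappa(K)\le d-1$.

**Theorem 3.1.** *For $N$ translates of $K$ in general position, the numbers of vertices and of patterns are $O(N^{d-\kappa(K)})$.*

*Proof.* Let $n_s$ be the number of vertices with $s$ contacts. It suffices to show that $n_s=O(n_{s-1})$ for $s>d-\kappa(K)$, since $n_s=O(N^s)$ for every $s$.

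Consider a vertex with $s>d-\kappa(K)$ contacts. Let its sharp contacts be translates of the faces $G_t$. By general position,
$$s=d-\sum_t(\operatorname{codim}G_t-1).$$
So the faces $G_t$ have a common non-zero vector $g\in K$. (If there are no sharp contacts, take any non-zero $g\in K$.) Thus Lemma 3.1 applies.

For given sharp contacts, the set of flat normals can be chosen in a bounded number of ways. Apply the lemma for each choice, with $\varphi$ the sum of these normals. Summing over all sets of sharp contacts, we see that $n_s$ is at most a constant times the number of terminal edges starting at vertices with $s$ contacts.

None of these edges is unbounded. Indeed, its direction $v$ has $\ell(v)<0$ for a normal $\ell$ of $K$, so $v\notin K$; but the edge stays in a translate of $K$, because $s\ge2$. So each of them ends at a vertex with $s-1$ contacts. An edge is determined by its end and its direction, and the possible directions form a finite set depending only on $K$. Hence $n_s=O(n_{s-1})$.

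Now let $x\in\Phi$ have a non-empty pattern and not be a vertex. The normals in its pattern annihilate some $v\neq0$. Since $K$ is pointed, we may take $v\notin K$. Moving in the direction $v$, we reach a point of $\Phi$ with a strictly larger pattern. Repeating this, we see that every non-empty pattern is contained in the pattern of a vertex. A vertex has at most $d$ contacts, so its pattern has a bounded number of subsets. □

**Remark 3.1.** For the orthant, $\kappa=\lceil d/2\rceil$, and we recover the classical bound $O(N^{\lfloor d/2\rfloor})$. For $d=4$ one always has $\kappa\ge2$, which corresponds to the quadratic bound of Icking and Ma [9].

We turn to lower bounds.

**Definition 3.1.** A vector $v$ *grazes* a proper face $G$ of $K$ if two normals of $K$ vanishing on $G$ take strictly opposite signs at $v$. Equivalently, the line with direction $v$ through a relative interior point of $G$ meets $K$ only at that point. Pairs $(G_1,v_1),\dots,(G_r,v_r)$ form a *grazing sequence* of length $r$ if $v_s$ grazes $G_s$ and $v_s\in\operatorname{span}G_t$ whenever $t<s$.

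**Proposition 3.1.** *If $K$ has a grazing sequence of length $r$, then for each integer $M\ge1$ there are at most $dM$ translates of $K$ having $M^r$ simple vertices with the same set of normals.*

*Proof.* For a proper face $G$, let $T_G$ be the cone defined by those inequalities of $K$ that are tight on $G$. We call its translates *wedges*. Put $E_0:=\mathbb R^d$ and $E_s:=E_{s-1}\cap\operatorname{span}G_s$.

We construct inductively the following objects:

- a set $\Lambda_s$ of normals of $K$ forming a basis of $E_s^\perp$;
- at most $M|\Lambda_s|$ wedges, all invariant under translation by $E_s$;
- $M^s$ points with pairwise different sets of contacts, such that each point has one flat contact for each normal in $\Lambda_s$ and lies outside all the other wedges.

For $s=0$, take no wedges and the single point $0$.

For the inductive step, extend $\Lambda_{s-1}$ to a basis $\Lambda_s=\Lambda_{s-1}\cup\Lambda'$ by normals vanishing on $G_s$. The set $\Lambda'$ is non-empty, since $v_s\in E_{s-1}$ grazes $G_s$. For $\ell\in\Lambda'$, choose $g_\ell$ in the relative interior of the facet of $K$ with normal $\ell$. Introduce the wedges
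$$W_{m,\ell}:=mv_s-\delta g_\ell+T_{G_s}\qquad(1\le m\le M,\ \ell\in\Lambda').$$
The point $mv_s$ has a flat contact with $W_{m,\ell}$, with normal $\ell$. Since $v_s$ grazes $G_s$, for small $\delta>0$ it lies outside all $W_{m',\ell}$ with $m'\ne m$.

The elements of $\Lambda'$ are linearly independent on $E_{s-1}$. So we can translate each old point $x$ by a vector of $E_{s-1}$ to achieve $\ell(x)=0$ for all $\ell\in\Lambda'$. Now multiply the old wedges by a small $\eta>0$, and take as new points all the points $mv_s+\eta x$. Because $v_s\in E_{s-1}$, such a point has the same position relative to the scaled old wedges as $\eta x$. For small $\eta$, it has the same position relative to the new wedges as $mv_s$. This completes the step.

If $E_r\ne\{0\}$, perform one more step with the face $\{0\}$, the vector $0$ and a single value of $m$. The normals then form a basis of the dual space.

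Finally, replace each wedge $\xi+T_G$ by $\xi-Rg+K$, where $g$ is a relative interior point of $G$ and $R$ is large. The inequalities of the wedge are unchanged. The remaining inequalities hold strictly at all the constructed points. □

**Remark 3.2.** Near a simple vertex $x$ with set of normals $\Lambda$, the set $\Phi$ is given by $\ell(\cdot-x)\le0$, $\ell\in\Lambda$. So all the vertices of Proposition 3.1 are peaks of $\varphi=\sum_{\ell\in\Lambda}\ell$. If the coefficients of all the inequalities are changed slightly, these vertices move slightly, remain simple and remain peaks of the same $\varphi$.

## 4. IR functions on an orthant

In this section and the next, $S=\mathbb R^n_+$. We first study the cone which describes the hypographs (2) in logarithmic coordinates.

Let $I$ and $J$ be disjoint sets with $|I|=p\ge1$, $|J|=q\ge1$ and $p+q\ge3$. Write $\mathbf 1_A$ for the indicator vector of a set $A$. In the space $\mathbb R^{I\cup J}/\mathbb R\mathbf 1_{I\cup J}$, of dimension $d=p+q-1$, consider the pointed cone
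$$K_{p,q}:=\{\omega:\ \omega_i\ge\omega_j\ \text{ for all } i\in I,\ j\in J\}.$$
Put
$$\rho(p,q):=\min\Big\{\Big\lfloor\frac{2(p+q)}3\Big\rfloor,\ \Big\lfloor\frac p2\Big\rfloor+q,\ p+\Big\lfloor\frac q2\Big\rfloor\Big\}-1 .$$

**Proposition 4.1.** *One has $d-\kappa(K_{p,q})\le\rho(p,q)$, and $K_{p,q}$ has a grazing sequence of length $\rho(p,q)$.*

*Proof.* The proper faces are the sets
$$G_A:=\{\omega\in K_{p,q}:\ \omega\text{ is constant on }A\},$$
where $A\subset I\cup J$ meets both $I$ and $J$. The span of $G_A$ consists of all vectors constant on $A$, so $\operatorname{codim}G_A=|A|-1$.

Suppose that $\bigcap_tG_{A_t}=\{0\}$, where $|A_t|\ge3$ for all $t$. The sets $A_t$ cover $I\cup J$, since an uncovered index would give a common vector $\mathbf 1_{\{i\}}$ or $-\mathbf 1_{\{j\}}$. For each $t$,
$$|A_t|-2\ \ge\ \max\big\{\tfrac13|A_t|,\ \tfrac12|A_t\cap I|,\ \tfrac12|A_t\cap J|\big\}.$$
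Summing over $t$, we get
$$\kappa(K_{p,q})\ge\max\{\lceil (p+q)/3\rceil,\lceil p/2\rceil,\lceil q/2\rceil\}.$$
This is the first assertion.

For the second, let $t:=\min\{p,q,\lfloor(p+q)/3\rfloor\}$. Choose disjoint triples $A_1,\dots,A_t$, each meeting both $I$ and $J$. Put $\epsilon_\alpha:=\mathbf 1_{\{\alpha\}}$ for $\alpha\in I$, and $\epsilon_\alpha:=-\mathbf 1_{\{\alpha\}}$ for $\alpha\in J$. Take the following pairs, in this order.

1. For $s=1,\dots,t$, take $(G_{A_s},\epsilon_\alpha-\epsilon_\beta)$, where $\alpha,\beta$ are the two elements of $A_s$ that lie in the same one of the sets $I,J$.
2. For $s=2,\dots,t$, take $(G_{A_1\cup\dots\cup A_s},\mathbf 1_{A_s})$.
3. While two unused indices $\alpha,\beta$ remain, let $A$ consist of them and all the indices used before, and take $(G_A,\epsilon_\alpha-\epsilon_\beta)$.

Each vector is constant on every set used earlier. On its own set, the differences $\omega_i-\omega_j$ ($i\in I$, $j\in J$) take both signs. So this is a grazing sequence. Its length is
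$$2t-1+\Big\lfloor\frac{p+q-3t}2\Big\rfloor=\Big\lfloor\frac{p+q+t}2\Big\rfloor-1=\rho(p,q).\qquad\square$$

Now associate with $(x,b)$ and $(y,a)$ the vectors
$$w:=(x,-b,-1),\qquad z:=(y,-a,-1)$$
of $\mathbb R^{n+2}$. By (2),
$$(x,b)\in\operatorname{int}H(y,a)\iff \text{there is }\lambda>0\text{ with }\lambda z_i<w_i\text{ for all }i.\tag{3}$$

A *sign cell* $\Sigma\subset\mathbb R^{n+1}$ is obtained by prescribing the sign $+$, $-$ or $0$ of every coordinate of $(x,b)$. Let $I$, $J$ and $Z$ be the sets of indices at which $w$ is positive, negative and zero on $\Sigma$. Note that $n+2\in J$. We call $(p,q):=(|I|,|J|)$ the *type* of $\Sigma$, and we say that a $c$-minimum $x$ *belongs to* $\Sigma$ if $(x,\underline h(x))\in\Sigma$.

**Theorem 4.1.** *Let $S=\mathbb R^n_+$, and let $\Sigma$ be a sign cell of type $(p,q)$.*

*(i) Let $D\subset\mathbb R^n$ be a convex polyhedron and $h$ a cover of size $N$. Count the points that are $c$-minima of $h$ on $D$ for some $c$ and belong to $\Sigma$. Their number is $O(N^{\rho(p,q)})$ if $p\ge1$ and $p+q\ge3$, and $O(1)$ otherwise.*

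*(ii) Let $\Sigma$ be open, $p\ge1$ and $N\ge n+1$. Then there are a vector $c$ and a cover of size at most $N$, with all $(y_\nu,a_\nu)\in\Sigma$, having at least $\lfloor N/(n+1)\rfloor^{\rho(p,q)}$ $c$-minima that belong to $\Sigma$.*

*Proof.* By (3), the set $\Sigma\cap\operatorname{int}H(y,a)$ is empty unless $z_j<0$ for all $j\in J\cup Z$. In that case it is given by
$$\frac{w_i}{z_i}>\frac{w_j}{z_j}\qquad\text{for all }j\in J\text{ and all }i\in I\text{ with }z_i>0.\tag{4}$$

(i) A $c$-minimum on $D$ lies in the relative interior of a face of $D$. Fix this face, let $F_0$ be its affine hull, and put $F:=(F_0\times\mathbb R)\cap\operatorname{aff}\Sigma$. By Proposition 2.1, it suffices to bound the size of a finite set $X\subset\Sigma$ of peaks of linear functionals on $\Phi\cap F$.

If $p=0$, then $\Phi\cap\Sigma$ is empty or equal to $\Sigma$. If $p=q=1$, it is an interval with at most one end point in $\Sigma$. In both cases $|X|\le1$. So let $p\ge1$ and $p+q\ge3$.

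Discard the hypographs whose interiors miss $\Sigma$. In each of the others, replace every $z_i\le0$ with $i\in I$ by a very small positive number. This does not change the set (4) in a neighbourhood of $X$ in $\Sigma$.

We now have at most $N$ polyhedra in $\operatorname{aff}\Sigma$, each defined by $w_i/z_i\ge w_j/z_j$ for all $(i,j)\in I\times J$. In the coordinates $\omega_i=\log|w_i|$ ($i\in I\cup J$), their parts in $\Sigma$ are translates of $K_{p,q}$. The normalization $\omega_{n+2}=0$ identifies these coordinates with the quotient space.

Move each translate by a small generic vector of $\operatorname{int}K_{p,q}$. In the original coordinates, this is a small change of the vectors $z$ which shrinks the polyhedra within $\Sigma$. Apply Lemma 2.1 in the original coordinates, with disjoint balls around the points of $X$. We obtain $|X|$ distinct points, each determined in $F$ by its pattern. Their patterns are therefore distinct.

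Patterns are the same in both systems of coordinates, and the translates of $K_{p,q}$ are now in general position. By Theorem 3.1 and Proposition 4.1, $|X|=O(N^{\rho(p,q)})$.

(ii) Here $p+q=n+2$ and $d=n+1$. Apply Proposition 3.1 to $K_{p,q}$ with $M=\lfloor N/(n+1)\rfloor$. Let $\xi^\nu$ be the resulting apexes, normalized by $\xi^\nu_{n+2}=0$.

For small $\varepsilon>0$, define $(y_\nu,a_\nu)\in\Sigma$ by $|z^\nu_i|=\exp(\varepsilon\xi^\nu_i)$. Use the affine coordinates $\omega$ given by $|w_i|=1+\varepsilon\omega_i$. After division by $\varepsilon$, the coefficients of the inequalities (4) converge, as $\varepsilon\to0$, to those of
$$\omega_i-\xi_i^\nu>\omega_j-\xi^\nu_j .$$
By Remark 3.2, for small $\varepsilon$ one linear functional has $M^{\rho(p,q)}$ peaks on $\Phi$ in $\Sigma$. Proposition 2.1(ii) completes the proof. □

**Corollary 4.1.** *Let $S=\mathbb R^n_+$ and $n\ge3$. The largest number of $c$-minima with positive coordinates and positive value, over all $c$ and all covers of size $N$, is $\Theta(N^{\lfloor n/2\rfloor+1})$.*

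*Proof.* The sign cell has type $(n,2)$, and $\rho(n,2)=\lfloor n/2\rfloor+1$ for $n\ge3$. □

## 5. Extended real valued IR functions on the whole space

We can now prove the main result. No assumption is made on the signs or the position of the data.

**Theorem 5.1.** *Let $n\ge1$ and $S=\mathbb R^n_+$.*

*(i) Let $D\subset\mathbb R^n$ be a convex polyhedron and $h$ a cover of size $N$. The number of points that are $c$-minima of $h$ on $D$ for some $c$ is $O(N^{\lfloor(2n+1)/3\rfloor})$. The constant depends only on $n$ and the number of faces of $D$.*

*(ii) For every $N\ge n+1$, there are a vector $c$ and a maximum of at most $N$ functions $k_{(y,\alpha)}$ having at least*
$$\Big\lfloor\frac N{n+1}\Big\rfloor^{\lfloor(2n+1)/3\rfloor}$$
*$c$-minima. The same holds for the functions $u_{(y,\beta)}$.*

*Proof.* There are $3^{n+1}$ sign cells. For each of them $p+q\le n+2$, so
$$\rho(p,q)\le\Big\lfloor\frac{2(n+2)}3\Big\rfloor-1=\Big\lfloor\frac{2n+1}3\Big\rfloor .$$
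Thus (i) follows from Theorem 4.1(i).

For (ii), take $p=\lfloor(n+2)/2\rfloor$ and $q=n+2-p$. Then $\min\{p,q\}\ge\lfloor(p+q)/3\rfloor$, so the last formula in the proof of Proposition 4.1 gives $\rho(p,q)=\lfloor(2n+1)/3\rfloor$.

Since $1\le p\le n$, there are open sign cells of this type with $b>0$ and with $b<0$. Apply Theorem 4.1(ii) to them. If $b<0$, the cover is a maximum of functions $u_{(y,\beta)}$. If $b>0$, then $\max\{h,0\}$ is a maximum of functions $k_{(y,\alpha)}$. Passing from $h$ to $\max\{h,0\}$ does not change $\Phi$ in the half-space $b>0$, so the peaks are preserved. □

## 6. IR functions for a polyhedral ordering cone

For a general cone $S$, the normals of $H(y,a)$ depend on $(y,a)$, and the logarithmic coordinates of Section 4 are not available. However, Lemma 3.1 holds for arbitrary polyhedra.

**Theorem 6.1.** *Let $n\ge3$, and let $S\subset\mathbb R^n$ be a pointed polyhedral cone with non-empty interior. For every $c$, a cover of size $N$ has $O(N^{n-1})$ $c$-minima. The constant depends only on $S$.*

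*Proof.* Put $d:=n+1$, $K:=K_S$ and $P_\nu:=H(y_\nu,a_\nu)$. Each $P_\nu$ is a translate of the cone generated by $K$ and one further vector. So it has a bounded number of facets.

A face of this cone is generated by the generators it contains. A face of codimension two has dimension $n-1\ge2$, and hence contains a non-zero vector of $K$. Every such vector is a recession direction of all the $P_\nu$.

Take a finite set $X$ of peaks of $\varphi_c$ on $\Phi$. Translate the $P_\nu$ by small generic vectors of $\operatorname{int}K$, keeping the notation. They are now in general position. By Lemma 2.1, every $\varphi$ close to $\varphi_c$ has at least $|X|$ local maximizers on $\Phi$, lying in fixed small balls around the points of $X$.

Choose a polytope $Q=(o+K)\cap\{\tau\le R\}$ containing these balls in its interior, where the linear functional $\tau$ is positive on $K\setminus\{0\}$. After a generic translation of $Q$, the span of its normals at any point is independent of the spaces $L_\nu$ at that point.

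Since $\Phi-K\subset\Phi$, the compact polyhedron $Y:=\Phi\cap Q$ is star-shaped about $o$, and hence connected. Triangulate $Y$. Choose $\varphi$ close to $\varphi_c$ so that it takes distinct values at the vertices of the triangulation and lies in no proper subspace spanned by normals of $Q$ and the $P_\nu$.

For $x\in Y$, let $j(x)$ be the number of components of the part of the tangent cone of $Y$ at $x$ on which $\varphi>0$. The tangent cone is a union of a bounded number of convex cones, so $j(x)$ is bounded.

Insert the vertices of the triangulation in order of decreasing $\varphi$, together with the simplices they span. A local maximizer creates a new component. Any other vertex $x$ reduces the number of components by at most $j(x)-1$. At the end there is one component. Hence it suffices to show that $j(x)\ge2$ for only $O(N^{d-2})$ points $x$.

Let $j(x)\ge2$. Then $x$ has a sharp contact with some $P_\nu$, since otherwise the tangent cone is convex. Also, the normals at $x$, including those of $Q$, span the dual space. Otherwise the tangent cone would be invariant along a line on which $\varphi$ is not constant, which gives $j(x)=1$. So $O(N^{d-2})$ such points touch at most $d-2$ of the $P_\nu$.

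By general position, each of the remaining points lies in $\operatorname{int}Q$, and has one sharp contact of codimension two, with normals $\ell_1,\ell_2$, and $d-2$ flat contacts, with normals $\ell_3,\dots,\ell_d$. Its tangent cone is the union of the convex cones
$$\{\ell_1,\ell_3,\dots,\ell_d\le0\}\quad\text{and}\quad\{\ell_2,\ell_3,\dots,\ell_d\le0\}.$$
Since $j(x)\ge2$, we have $\varphi\le0$ on their intersection. Thus $\varphi$ is a non-negative combination of $\ell_1,\dots,\ell_d$, and by its choice all the coefficients are positive. In particular, on $E=\ker\ell_1\cap\ker\ell_2$ it is a strictly positive combination of the flat normals.

Fix the sharp contact; there are $O(N)$ choices. By the second paragraph, Lemma 3.1 applies. So the number of these points is at most the number of terminal edges with this sharp contact and $d-3$ flat contacts.

The flat contacts can be chosen in $O(N^{d-3})$ ways. Each choice determines a line, which meets the intersection of the chosen faces in an interval. A terminal edge runs to one of the two ends of this interval, finite or infinite. So each choice gives at most two terminal edges. The total is $O(N^{d-2})=O(N^{n-1})$, and Proposition 2.1(i) completes the proof. □

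**Theorem 6.2.** *For every $n\ge3$ there is a pointed polyhedral cone $S\subset\mathbb R^n$ with non-empty interior which has the following property. For every $N\ge n+1$, there are a vector $c$ and a maximum of at most $N$ functions $k_{(y,\alpha)}$ having at least $\lfloor N/(n+1)\rfloor^{n-1}$ $c$-minima.*

*Proof.* Let $C\subset\mathbb R^3$ be a pointed cone with $n$ extreme rays, spanned by $r_{-1},r_0,r_1,\dots,r_{n-2}$, where $r_{-1}$ and $r_0$ generate a facet. Number the coordinates of $\mathbb R^{n-3}$ from $2$ to $n-2$, and put
$$Q_s:=\{\zeta\in[-1,1]^{n-3}:\ \zeta_j=0\text{ for }j\le s\}.$$
Let $S\subset\mathbb R^3\times\mathbb R^{n-3}$ be the cone generated by the sets $\{r_s\}\times Q_s$, $-1\le s\le n-2$. It is pointed, has non-empty interior and projects onto $C$.

The part of $S$ above the ray of $r_s$ is the face $F_s$ generated by $\{r_s\}\times Q_s$. The part above the facet generated by $r_{-1},r_0$ is a facet $F_*$ of $S$.

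The two normals of $C$ vanishing at $r_1$ are linearly independent on $\operatorname{span}\{r_{-1},r_0\}$, because their common kernel is $\mathbb Rr_1$. So this plane contains a vector $v$ grazing the ray of $r_1$. Put $v_1:=(v,0)$, and $v_s:=(0,\mathbf 1_{\{s\}})$ for $2\le s\le n-2$.

The line with direction $v_s$ through the relative interior point $(r_s,0)$ of $F_s$ meets $S$ only at that point. Also, $v_s\in\operatorname{span}F_t$ for $1\le t<s$. Hence $(F_s,v_s)$, $1\le s\le n-2$, is a grazing sequence of $S$, and all its vectors lie in $\operatorname{span}F_*$.

Fix $y_0\in\operatorname{int}S$, and consider the pointed cone
$$\hat S:=\{(\xi,\beta):\ \xi\in S,\ \xi-\beta y_0\in S\}\subset\mathbb R^{n+1}.$$
Its normals are $\ell(\xi)$ and $\ell(\xi)-\beta\ell(y_0)$, where $\ell$ runs over the normals of $S$. For each proper face $F$ of $S$, the set $F\times\{0\}$ is a face of $\hat S$. The vector $(y_0,2)$ grazes $F_*\times\{0\}$. Following this pair by the pairs $(F_s\times\{0\},(v_s,0))$, we get a grazing sequence of $\hat S$ of length $n-1$.

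Apply Proposition 3.1 to $\hat S$ with $M=\lfloor N/(n+1)\rfloor$, and let $\xi^\nu$ be the resulting apexes. Put $(y_\nu,a_\nu):=(y_0,1)+\varepsilon\xi^\nu$. For small $\varepsilon>0$ we have $y_\nu\in\operatorname{int}S$ and $a_\nu>0$, and (2) gives
$$H(y_\nu,a_\nu)=\{(x,b):\ x\ge y_\nu,\ x\ge (b/a_\nu)y_\nu\}.$$
Magnify these polyhedra about $(y_0,1)$ by the factor $1/\varepsilon$. As $\varepsilon\to0$, the coefficients of their inequalities converge to those of $\xi^\nu+\hat S$.

By Remark 3.2 and Proposition 2.1(ii), for small $\varepsilon$ and some $c$ the cover has $M^{n-1}$ $c$-minima, with values close to $1$. As in the proof of Theorem 5.1, they are also $c$-minima of $\max\{h,0\}$, which is a maximum of functions $k_{(y,\alpha)}$. □

**Remark 6.1.** By Theorems 5.1 and 6.1, the coordinatewise order has the largest possible exponent among polyhedral orders for $n=3$ and $n=4$. By Theorem 6.2, it does not for any $n\ge5$.
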